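# How Many Replicas Does Replicated Simulated Annealing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated Simulated Annealing couples $y$ copies of a network in order to avoid isolated minima. We determine when its limiting distribution achieves this for the binary perceptron with $N$ weights and Gaussian patterns. Whatever the coupling strength $\gamma$, a replica is at distance at least $cN/(y\log y)^2$ from every other solution. This is sharp up to logarithmic factors at every load below capacity, so the number of replicas needed is $N^{1/2+o(1)}$. We also locate, up to an additive constant, a transition at $\gamma=\log y-\frac12\log\log y$, where the replicas stop sampling a dense region and merge into one uniformly distributed solution. Finally, polylogarithmically many replicas suffice to make their center a robust solution.

## 1 Introduction

Networks with binary weights are cheap to run and hard to train. Part of the difficulty is geometric: already for a single neuron, most weight vectors that fit the data are far from all the others. Baldassi et al. [3, 5] argued that learning succeeds by finding rare dense regions of solutions. In [3] they introduced the *robust ensemble*, a measure meant to amplify these regions and suppress isolated solutions. *Replicated Simulated Annealing* samples from it by annealing $y$ copies of the network, which attract each other with strength $\gamma$.

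Gripon, Löwe and Vermet [14] proved that this algorithm converges and identified its limit. For an idealized landscape they showed that a number of replicas independent of the dimension suffices to select the dense region. They also observed that this preference disappears as $\gamma\to\infty$. This leaves open what the limit looks like in the model for which the algorithm was designed.

**Example 1.1.** Let $\Sigma=\{-1,+1\}^N$ and $M=\lfloor\alpha N\rfloor$. Let the patterns $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with the labels absorbed into them. Put
$$g_\mu(\sigma)=\frac{\langle\xi^\mu,\sigma\rangle}{\sqrt N},\qquad S_\theta=\{\sigma\in\Sigma:\ g_\mu(\sigma)\ge\theta\text{ for all }\mu\}.$$
We say that $\sigma$ misclassifies pattern $\mu$ if $g_\mu(\sigma)<0$. The elements of $S=S_0$ are the *solutions*. For $\sigma\in S$ let
$$R(\sigma)=\min\{d_H(\sigma,\sigma'):\ \sigma'\in S,\ \sigma'\ne\sigma\},$$
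where $d_H$ is the Hamming distance. The capacity $\alpha_c$ is the supremum of the loads $\alpha$ for which $S\neq\emptyset$ with probability tending to one. Its value is about $0.833$ [11, 17, 19, 21], although we do not use this.

We describe the limit of the algorithm for this example. Write $\gamma_*(y)=\log y-\frac12\log\log y$. With high probability the following hold.

1. **Few replicas are always isolated.** For all $\alpha$, $y$ and $\gamma$, a replica satisfies $R>cN/(y\log 2y)^2$ (Theorem 3.3).
2. **About $\sqrt N$ replicas suffice.** For $\alpha<\alpha_c$ and $\frac12\log\log y+C\le\gamma\le\gamma_*(y)-C$, the first bound is sharp up to logarithms. Once $y\ge\sqrt N\log N$, a replica belongs to a connected cluster of solutions, whose diameter is at least of order $N/\log N$ for a suitable $\gamma$ (Theorem 4.2).
3. **There is a transition at $\gamma_*(y)+O(1)$.** In the range of item 2 the replicas are spread over a dense region. For $\gamma\ge\gamma_*(y)+C$ they all equal one uniformly distributed solution (Theorems 4.1 and 4.2).
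4. **The center is much better than the replicas.** With $(\log N)^4$ replicas and a suitable $\gamma$, the center to which they are attracted is a solution, and so are all its neighbors (Theorem 4.2).

So for moderate $y$ the algorithm does select a dense region, but the solutions it returns from that region are isolated.

The isolation of a *uniformly* chosen solution was predicted in [18]. It was proved for the symmetric perceptron in [1, 20], and recently for the present model by Gong and Li [13], using Poissonization and a correlation inequality. Their theorem is the case $y=1$ of item 1. Applied to $y$-tuples, their method involves the probability that one new pattern is classified correctly by all replicas, which can be exponentially small in $y$. We instead tighten the existing patterns along a direction that is monotone for all solutions at once. This gives an estimate that does not depend on $y$.

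For the symmetric perceptron, systems of $y$ coupled solutions were studied by physics methods in [4]. Barbier [8], building on [9], argued non-rigorously that the solutions around a point of high local entropy are themselves isolated. That dense regions surround solutions with a margin is an idea from [2, 6]. To our knowledge, the dependence on $y$ and the thresholds above are new.

The paper is organized as follows. Section 2 describes the limit of the algorithm. Section 3 proves the isolation of the replicas. Section 4 studies the influence of $\gamma$ and proves the matching bounds. Section 5 concludes.

## 2 The limit of Replicated Simulated Annealing

Suppose that $S\ne\emptyset$, and take any nonnegative energy that vanishes exactly on $S$. By [14, Section 3.1], for fixed $N$, $y$, $\gamma$ and sufficiently slow cooling, the law of the replicas converges to
$$\overline Q_\infty(\{\sigma^a\})\ \propto\ \prod_{a=1}^y\mathbf 1_S(\sigma^a)\prod_{i=1}^N\cosh\Big(\gamma\sum_{a=1}^y\sigma^a_i\Big).\tag{1}$$
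It is useful to restore the center $\tau$ that has been summed out in (1). For $\gamma\ge0$ put
$$\delta=\frac1{1+e^{2\gamma}},\qquad \nu_\tau(\sigma)=\frac{e^{\gamma\langle\tau,\sigma\rangle}}{(2\cosh\gamma)^N}.$$
Thus $\nu_\tau$ flips each coordinate of $\tau$ independently with probability $\delta$. Define
$$Q(\tau,\{\sigma^a\})=\frac1Z\prod_{a=1}^y\nu_\tau(\sigma^a)\mathbf 1_S(\sigma^a),\qquad Z=\sum_{\tau\in\Sigma}\nu_\tau(S)^y.\tag{2}$$
Under $Q$ the replicas have law $\overline Q_\infty$, and the law of $\tau$ is the robust ensemble at zero temperature. Given $\tau$, the replicas are independent with law $\pi_\tau=\nu_\tau(\,\cdot\mid S)$. Given the replicas, the $\tau_i$ are independent with probabilities proportional to $\exp(\gamma\tau_i\sum_a\sigma_i^a)$. So the center is easily generated from the output of the algorithm.

Our lower bound uses only one property of (1).

**Definition 2.1.** A *coupling* is a function $K:\Sigma^y\to(0,\infty)$ that does not depend on the patterns. For $\emptyset\ne S\subset\Sigma$, let $Z_K(S)$ be the sum of $K$ over $S^y$, and let $Q_K=K/Z_K(S)$ on $S^y$. The coupling is *attractive* if, for every such $S$ and every $A\subset S$,
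$$Q_K(\sigma^1\in A)^y\le Q_K(\sigma^a\in A\text{ for all }a).\tag{3}$$

**Example 2.2.** The coupling in (1) is attractive, by Jensen's inequality applied to $\pi_\tau(A)^y$. The same argument with a Gaussian center covers the pairwise coupling $\exp(\gamma\sum_{a<b}\langle\sigma^a,\sigma^b\rangle)$.

The ring coupling $\exp(\gamma\sum_a\langle\sigma^a,\sigma^{a+1}\rangle)$, with $\sigma^{y+1}=\sigma^1$, is used in simulated quantum annealing [7]. It is attractive too. The matrix $T=(e^{\gamma\langle\sigma,\sigma'\rangle})_{\sigma,\sigma'\in S}$ is positive semidefinite. With $X=T^{1/2}\mathbf 1_AT^{1/2}$, the two probabilities in (3) are $\operatorname{Tr}(XT^{y-1})/\operatorname{Tr}T^y$ and $\operatorname{Tr}X^y/\operatorname{Tr}T^y$. Hence (3) is Hölder's inequality for traces.

Throughout, $\mathbb P$ is the joint law of the patterns and the sample. Any event concerning the sample is understood to include $S\neq\emptyset$. The parameters $y$ and $\gamma$ may depend on $N$, which is large, and "w.h.p." means with probability tending to one. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise, and may change from line to line. For a generic pattern $\xi$ we write $g(\sigma)=\langle\xi,\sigma\rangle/\sqrt N$.

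Besides the Chernoff and Efron–Stein inequalities, we use the following facts from [10].

* *Harris' inequality.* Under a product measure on $\mathbb R^n$, a bounded increasing function and a bounded decreasing function have nonpositive covariance.
* *Sudakov's inequality.* If $x_1,\dots,x_n$ have pairwise Euclidean distances at least $r$, then $\mathbb E\max_j\langle\xi,x_j\rangle\ge cr\sqrt{\log n}$.
* *Gaussian concentration.* With $v=\max_j|x_j|^2$, this maximum has variance at most $v$. It falls below its mean by $t$ with probability at most $e^{-t^2/2v}$.

## 3 Isolation of the replicas

The argument has two steps. First we show that it is very unlikely that one and the same move is available to all replicas. Then (3) transfers this to a single replica, at the price of a $y$-th root.

### 3.1 Gaussian patterns

We begin by noting that all solutions lie in a spherical cap.

**Lemma 3.1.** *There are $\theta_0,b\in(0,1)$ with the following property. Let $J$ be a fixed set of at least $M/3$ indices, and let $h$ be the unit vector in the direction of $\sum_{\mu\in J}\xi^\mu$. With probability at least $1-Ce^{-cN}$, every $\sigma\in\Sigma$ with $g_\mu(\sigma)\ge-\theta_0$ for all $\mu\in J$ satisfies $\langle h,\sigma\rangle\ge b\sqrt N$.*

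**Proof.** Let $m=|J|$. Suppose that such a $\sigma$ has $\sum_Jg_\mu(\sigma)\le\theta_0m$. Then the standard Gaussian vector $(g_\mu(\sigma))_{\mu\in J}$ lies in a simplex of volume $(2\theta_0m)^m/m!\le(2e\theta_0)^m$. For small $\theta_0$, this happens for some $\sigma$ with probability at most $2^N(2e\theta_0)^m\le e^{-N}$. Moreover $|\sum_J\xi^\mu|\le2\sqrt{mN}$ except with probability $e^{-cN}$. Outside these events $\langle h,\sigma\rangle/\sqrt N\ge\frac12\theta_0\sqrt{m/N}$. $\square$

The next estimate is the central one. Its constants depend neither on $y$ nor on $K$.

**Proposition 3.2.** *There is $c_0>0$ with the following property. Let $K$ be any coupling, and let $v\in\{-1,0,1\}^N$ have $k\ge1$ nonzero entries. Then*
$$\mathbb P\Big(\#\{\mu:\ \min_a g_\mu(\sigma^a-2v)<0\}\le c_0\sqrt{kN}\Big)\le Ce^{-c\sqrt{kN}}.$$

**Proof.** Let $J$ consist of the first $\lfloor M/2\rfloor$ indices and $J'$ of the others. Take $h$ from Lemma 3.1 and work on the event of that lemma. For $\mu\in J'$ write
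$$\xi^\mu=s_\mu h+\zeta^\mu,\qquad\zeta^\mu\perp h.$$
Given the patterns in $J$, the $s_\mu$ are independent standard Gaussians, independent of the $\zeta^\mu$. Let $\mathcal F$ be generated by the patterns in $J$, the vectors $\zeta^\mu$ and the sample $\{\sigma^a\}$.

Each $g_\mu(\sigma^a)$ is an affine function of $s_\mu$ with slope in $[b,1]$. So there is an $\mathcal F$-measurable number $s_\mu^*$ such that all replicas classify pattern $\mu$ correctly exactly when $s_\mu\ge s_\mu^*$. In that case
$$b(s_\mu-s^*_\mu)\le\min_ag_\mu(\sigma^a)\le s_\mu-s_\mu^*.\tag{4}$$
Let $\varphi$ be the standard Gaussian density. The conditional density of $(s_\mu)_{\mu\in J'}$ given $\mathcal F$ is proportional to
$$\frac1{Z_K(S)}\prod_{\mu\in J'}\varphi(s_\mu)\mathbf 1\{s_\mu\ge s_\mu^*\}.\tag{5}$$
Every $\sigma$ that classifies the patterns in $J$ correctly has $\langle h,\sigma\rangle>0$. Hence $S$ grows with each $s_\mu$, and $1/Z_K(S)$ is a decreasing function, bounded on the support of (5). By Harris' inequality, the conditional probability of an increasing event is at most its probability under the product measure obtained by deleting $1/Z_K(S)$ from (5).

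Put $u=v/\sqrt k$ and $w=\sqrt{k/N}\le1$. For a constant $L$, define the $\mathcal F$-measurable set
$$I=\{\mu\in J':\ \langle\zeta^\mu,u\rangle\ge1,\ |s^*_\mu|\le L\}.$$
We claim that for large $L$, except with probability $Ce^{-cN}$,
$$|\langle h,u\rangle|\le\frac1{2L+2}\qquad\text{and}\qquad|I|\ge\frac{|J'|}{20}.\tag{6}$$
The first bound holds because $h$ is uniform on the sphere. Given it, the $\langle\zeta^\mu,u\rangle$ are independent centered Gaussians of variance at least $3/4$. So, up to an exponentially small probability, at least $|J'|/10$ of them exceed $1$.

Up to another such probability, the matrix of patterns has operator norm at most $C\sqrt N$. Then $\sum s_\mu^2$ and $\sum g_\mu(\sigma^1)^2$ are at most $CN$. By (4), $|s_\mu^*|\le|s_\mu|+g_\mu(\sigma^1)/b$, and so $\sum(s^*_\mu)^2\le CN$. For large $L$, at most $|J'|/20$ indices therefore have $|s_\mu^*|>L$. This proves (6).

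Assume (6), and suppose that $\mu\in I$ and $s_\mu<s^*_\mu+w$. Then $|s_\mu|\le L+1$, so $\langle\xi^\mu,u\rangle\ge\frac12$. By (4),
$$\min_ag_\mu(\sigma^a-2v)=\min_ag_\mu(\sigma^a)-2w\langle\xi^\mu,u\rangle<0.$$
Thus the event in the proposition implies that at most $c_0\sqrt{kN}$ indices $\mu\in I$ have $s_\mu<s_\mu^*+w$. This is an increasing event. Under the product measure, each $\mu\in I$ has $s_\mu<s^*_\mu+w$ independently, with probability at least $w\varphi(L+1)$. For small $c_0$ the expected number of such indices is at least $2c_0\sqrt{kN}$. Chernoff's bound completes the proof. $\square$

**Theorem 3.3.** *Let $\alpha>0$ and $y\ge1$, and let $K$ be an attractive coupling, for instance that of (1) with any $\gamma\ge0$. Put*
$$r=\frac{cN}{(y\log2y)^2}.$$
*The probability that, for some $1\le k\le r$, some $\sigma\in\Sigma$ at distance $k$ from $\sigma^1$ misclassifies at most $c_0\sqrt{kN}/y$ patterns is at most $Ce^{-c\sqrt N/y}$. In particular $\mathbb P(R(\sigma^1)\le r)\to0$, uniformly in $y$ and $K$.*

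**Proof.** For $v$ as in Proposition 3.2, let $A_v$ be the set of $\sigma\in S$ such that $\sigma-2v$ lies in $\Sigma$ and misclassifies at most $c_0\sqrt{kN}/y$ patterns. If all replicas lie in $A_v$, the event of Proposition 3.2 occurs. By (3) and Jensen's inequality,
$$\mathbb P(\sigma^1\in A_v)\le\mathbb P(\sigma^a\in A_v\text{ for all }a)^{1/y}\le Ce^{-c_1\sqrt{kN}/y}.$$
There are at most $(2eN/k)^k$ vectors $v$ with $k$ nonzero entries. If the constant in $r$ is small, then $x=k/N\le r/N$ satisfies $\sqrt x\log(2e/x)\le c_1/2y$. So the probability in question is at most
$$C\sum_{1\le k\le r}e^{-\lambda\sqrt k},\qquad\lambda=\frac{c_1\sqrt N}{2y}.$$
The sum is empty unless $r\ge1$. In that case $y\log2y\le\sqrt{cN}$, so $\lambda\to\infty$ uniformly and the sum is at most $Ce^{-\lambda}$. $\square$

**Remarks 3.4.** For fixed $y$, each replica is at linear distance from all other solutions, and it is enclosed by a barrier on which linearly many patterns are misclassified. No choice of $\gamma=\gamma_N$ changes this.

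By [12, Theorem 1.1], an algorithm that is stable under small resamplings of the patterns finds a solution isolated at linear distance with probability at most $0.85$. Hence, for fixed $y$ and $\alpha<\alpha_c$, no such algorithm samples a replica from $\overline Q_\infty$ with total variation error $o(1)$.

### 3.2 Binary patterns

The patterns in [3, 14] have entries $\pm1$. For fixed $y$ they can be treated with the following lemma, which we also need in Section 4. It is a version of [13, (2.9)], and we include a short proof.

**Lemma 3.5.** *Let the patterns be i.i.d. with any law, and let $K$ be a coupling. Let $\mathcal T\subset\Sigma^y$, and attach a set $T(\{\sigma^a\})\subset\Sigma$ to each tuple in $\mathcal T$. Suppose that, for each such tuple, with probability at least $p$ a pattern is classified correctly by all $\sigma^a$ but misclassified by some point of $T(\{\sigma^a\})$. Then*
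$$\mathbb P\big(\{\sigma^a\}\in\mathcal T,\ T(\{\sigma^a\})\subset S\big)\le e^{1-Mp/e}.$$

**Proof.** Call this probability $P$. Add $j$ further patterns and sample from the ensemble with $M+j$ patterns. For each set $J$ of $j$ indices, consider the event that the sample lies in $\mathcal T$ and that $J$ is exactly the set of patterns misclassified somewhere in $T(\{\sigma^a\})$. These events are disjoint and equally likely.

Adding patterns can only decrease $Z_K$. So when $J$ consists of the added patterns, the event has probability at least $p^jP$. Hence $P\le\binom{M+j}j^{-1}p^{-j}\le(j/Mp)^j$. Take $j=\lfloor Mp/e\rfloor$. $\square$

**Proposition 3.6.** *Let the patterns be uniform on $\{-1,+1\}^N$ with $N$ odd. Let $y$ be fixed and $K$ attractive. Then $\mathbb P(R(\sigma^1)\le cN)\le Ce^{-c\sqrt N}$, where $c$ and $C$ depend only on $\alpha$ and $y$.*

**Proof.** As in Theorem 3.3, it suffices to show that $\mathbb P(\sigma^a-2v\in S\text{ for all }a)\le Ce^{-c\sqrt{kN}}$. Put $p_0=4^{-y/\alpha}$. Discard the tuples whose members all classify a random pattern correctly with probability less than $p_0$. The probability that one of them lies in $S^y$ is at most $2^{yN}p_0^M\le Ce^{-cN}$.

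Take one of the remaining tuples, with $\sigma^a-2v\in\Sigma$ for all $a$. The variables $t=\langle\xi,v\rangle$ and $m=\min_a\langle\xi,\sigma^a-v\rangle$ are independent, and $\mathbb P(m+t>0)\ge p_0$. By Lemma 3.5 it is enough to prove
$$\mathbb P(m+t>0>m-t)\ge c\sqrt{k/N}.$$
Let $\ell=\min(k,\lceil L\sqrt k\rceil)$, where the constant $L\ge2$ is so large that $\mathbb P(t>\ell)\le p_0/2$. Then $\mathbb P(m>-\ell)\ge p_0/2$. Also $\mathbb P(m\le0)\ge\frac12$, and $\mathbb P(t\ge\ell)\ge c$ by the central limit theorem. It remains to show $\mathbb P(-\ell<m\le0)\ge c\ell/\sqrt N$.

We may assume that this probability is below $p_0/4$. There are at least $\ell/3$ integers $j\in(-\ell,0]$ with the parity of $N-k$. For each of them, $\{m>j\}$ has probability in $[p_0/4,3/4]$, and its outer vertex boundary lies in $\{m=j\}$. By Harper's theorem [15], a subset of the cube with probability in this range has an outer vertex boundary of probability at least $c/\sqrt N$. Summing over $j$ finishes the proof. $\square$

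## 4 Influence of $\gamma$

We return to Gaussian patterns and to the measure (2), with $y\ge2$. Recall that $\gamma_*(y)=\log y-\frac12\log\log y$.

### 4.1 Large $\gamma$

The degeneration found in [14, Section 3.2] for $\gamma\to\infty$ already occurs at a value of $\gamma$ that does not depend on $N$.

**Theorem 4.1.** *Let $\alpha>0$. If $2\le y\le c\sqrt N$ and $\gamma\ge\gamma_*(y)+C$, then*
$$\mathbb P(\text{the replicas are not all equal})\le Ce^{-c\sqrt N}.$$
*Given that they are equal, their common value is uniform on $S$.*

**Proof.** The last statement is clear from (1). The hypothesis says that $q:=e^{-2\gamma}\le\varepsilon y^{-2}\log y$, with $\varepsilon$ as small as we like. Normalize the coupling as $K=\prod_i\cosh(\gamma\sum_a\sigma^a_i)/\cosh(\gamma y)$, so that $Z_K(S)\ge|S|$. A coordinate at which the minority of the replicas has size $m\ge1$ contributes a factor of at most $2q^m$.

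Call $(\sigma_i^a\sigma_i^1)_{i,a}$ the *shape* of a tuple. Both $K$ and
$$p=\mathbb P_\xi\big(g(\sigma^1)\ge0>\min_ag(\sigma^a)\big)$$
depend only on the shape. For each shape we apply Lemma 3.5 to a single uniform solution $\sigma^1$, with $T(\sigma^1)=\{\sigma^2,\dots,\sigma^y\}$. This bounds the probability in the theorem by
$$\sum_{\text{nonconstant shapes}}K\,e^{1-Mp/e}.\tag{7}$$

Let $n_a$ be the number of coordinates at which replica $a$ alone is in the minority. For $y=2$ we attribute all disagreements to $a=2$. Let $n_0$ be the number of coordinates with a minority of size at least two. We claim that
$$p\ge c\min\bigg\{1,\ \frac1{\sqrt N}\Big(1+\sqrt{\frac{n_0}y}+\frac{\sqrt{\log y}}y\sum_{a=1}^y\sqrt{n_a}\Big)\bigg\}.\tag{8}$$
If some replica is at distance more than $N/4$ from $\sigma^1$, then $p\ge1/6$. Otherwise write $x_a=\sigma^a/\sqrt N=r_ax_1+z_a$, with $z_a\perp x_1$ and $r_a\in[\frac12,1]$. On this range $r_a=\sqrt{1-|z_a|^2}$ is a $\sqrt3$-Lipschitz function of $z_a$, so $|z_a-z_b|\ge\frac12|x_a-x_b|$.

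The variable $X=\max_a\langle-\xi,z_a\rangle\ge0$ is independent of $g(\sigma^1)$, and $p\ge\mathbb P(0\le g(\sigma^1)<X)$. Since $\operatorname{Var}X\le\max_a|z_a|^2\le2\pi(\mathbb EX)^2$, the Paley–Zygmund inequality gives $p\ge c\min(1,\mathbb EX)$.

By Sudakov's inequality, $\mathbb EX\ge c\sqrt{d\log j/N}$ whenever $j\ge2$ replicas have pairwise Hamming distances at least $d$. Some replica is at distance at least $\max(1,n_0/y)$ from $\sigma^1$, which accounts for the first two terms in the bracket of (8). For the third, order $n_1,\dots,n_y$ as $n_{(1)}\ge\dots\ge n_{(y)}$. The first $\max(j,2)$ replicas in this order have pairwise distances at least $n_{(j)}$. Hence
$$\sum_{j=1}^y\sqrt{n_{(j)}}\le C\sqrt N\,\mathbb EX\sum_{j=1}^y\frac1{\sqrt{\log(j+1)}}\le C\sqrt N\,\mathbb EX\,\frac y{\sqrt{\log y}}.$$
This proves (8).

Since $yq\le\varepsilon\le1$, we have $\sum_{m\ge2}\binom ym2q^m\le2(yq)^2$. So the shapes with given $n_0,\dots,n_y$ have total weight at most
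$$\frac{(2Ny^2q^2)^{n_0}}{n_0!}\prod_{a=1}^y\frac{(2Nq)^{n_a}}{n_a!}.$$
All shapes together thus weigh at most $e^{4\varepsilon N}$. For small $\varepsilon$, those for which the minimum in (8) equals $1$ contribute at most $Ce^{-cN}$ to (7). The others contribute at most
$$e^{1-c_2\sqrt N}\ \psi\Big(2Ny^2q^2,\ c_2\sqrt{N/y}\Big)\ \psi\Big(2Nq,\ \frac{c_2\sqrt{N\log y}}y\Big)^y,\qquad\psi(x,t)=\sum_{n\ge0}\frac{x^n}{n!}e^{-t\sqrt n}.$$
Now $x^n/n!\le2^{-n}(2ex/n)^n\le2^{-n}e^{\sqrt{8xn}}$, so $\psi(x,t)\le2$ whenever $t^2\ge8x$. For small $\varepsilon$ this condition holds in both factors. The contribution is therefore at most $2^{y+1}e^{1-c_2\sqrt N}$, which suffices for $y\le c\sqrt N$. $\square$

### 4.2 Intermediate $\gamma$

We now show that Theorem 3.3 is sharp up to logarithms and that Theorem 4.1 is sharp up to the additive constant.

**Theorem 4.2.** *Let $\alpha<\alpha_c$. Suppose that $y\le N$, $\delta N\ge(\log N)^2$ and*
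$$\tfrac12\log\log y+C\le\gamma\le\gamma_*(y)-C.\tag{9}$$
*Let $B(\tau)$ be the Hamming ball of radius $2\delta N$ around the center. Then the following hold w.h.p.*

*(a) The ball $B(\tau)$ contains at least $\delta^{-\delta N/2}$ solutions. All replicas lie in it, and their pairwise distances are between $\delta N$ and $3\delta N$.*

*(b) $R(\sigma^1)\le\max\{1,\ N(\log N)^2/y^2\}$.*

*(c) If $y\ge\sqrt N(\log N)^{3/4}$, then $\sigma^1$ is joined, by single flips within $S$, to a solution at distance at least $\delta N/4$.*

*(d) If $\delta\min(y^2,N)\ge(\log N)^6$, then $g_\mu(\tau)\ge\sqrt\delta$ for all $\mu$.*

Condition (9) gives
$$\frac{\log y}{2\varepsilon y^2}\le\delta\le\frac\varepsilon{\log y},\tag{10}$$
where $\varepsilon=e^{-2C}$ will be chosen small after all other constants. In particular the condition on $\delta N$ is automatic for $y\le\sqrt N/\log N$.

We first note that there is $\chi>0$ with $|S|\ge e^{2\chi N}$ w.h.p. Indeed, solutions exist w.h.p. at some load $\alpha'>\alpha$, while each point of $S$ survives the additional patterns with probability at most $2^{1-(\alpha'-\alpha)N}$.

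Call $(\tau,\{\sigma^a\})$ a *state* if all $\sigma^a$ lie in $B(\tau)$. A pattern *accepts* the state at thresholds $\kappa,\theta\in[-\infty,1]$ if $g(\tau)\ge\kappa$ and $g(\sigma^a)\ge\theta$ for all $a$. Let $\tilde\nu_\tau=\nu_\tau(\,\cdot\mid B(\tau))$, and define
$$\tilde Z(\kappa,\theta)=\sum_{\tau\in S_\kappa}\tilde\nu_\tau(S_\theta)^y,\qquad F(\kappa,\theta)=\log\max\{\tilde Z(\kappa,\theta),e^{\chi N}\}.$$
Then $\tilde Z(0,-\infty)=|S|$. Since $\nu_\tau(B(\tau))\ge1-e^{-\delta N/3}$ and $y\le N$, we also have
$$Z\ge\tfrac12\tilde Z(-\infty,0).\tag{11}$$

The next lemma controls the effect of a single pattern. It adapts an argument of Talagrand [22] to replicas; see also [19].

**Lemma 4.3.** *Let $G$ be a probability measure on states under which each center has mass at most $e^{-\chi N}$. Let $Y_{\kappa,\theta}(\xi)$ be the $G$-mass of the states accepted by a Gaussian pattern $\xi$. If $\varepsilon$ is small, then*
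$$\mathbb P(Y_{\kappa,\theta}\le e^{-t})\le Ce^{-ct}\qquad\text{for }0\le t\le N,$$
*with constants that do not depend on $\varepsilon$.*

**Proof.** We may assume $\kappa=\theta=1$ and, after adjusting the constants, $C\le t\le\chi N/4$. Draw $n=\lfloor e^t/2\rfloor$ independent states from $G$. If $Y_{1,1}\le e^{-t}$, then with probability at least $\frac12$ none of them is accepted. So it suffices to bound the probability that none is accepted.

Choose $\rho>0$ so that a ball of radius $\rho N$ has at most $e^{\chi N/4}$ points. The centers $\tau_j$ have pairwise distances at least $\rho N$, except with probability $n^2e^{-3\chi N/4}\le e^{-t}$. In that case Sudakov's inequality and concentration give $\max_jg(\tau_j)\ge2c_3\sqrt t$, except with probability $e^{-ct}$.

Each of the $ny$ differences $g(\sigma_j^a)-g(\tau_j)$ has variance at most $8\delta$. So all of them exceed $-c_3\sqrt t$, except with probability $ye^t\exp(-c_3^2t/16\delta)$. By (10) this is at most $e^{-t}$. Since $c_3\sqrt t\ge1$, some state is accepted outside these events. $\square$

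**Proposition 4.4.** *Let $\kappa_1=C_1\sqrt{\delta\log y}$, with $C_1$ a large constant. For all $\kappa,\theta\in[-\infty,1]$ and $w\ge N^{-1/2}$,*
$$\operatorname{Var}F(\kappa,\theta)\le CN,\tag{12}$$
$$\mathbb E[F(-\infty,-w)-F(-\infty,0)]\le CwN,\tag{13}$$
$$\mathbb E[F(0,-\infty)-F(\kappa_1,0)]\le C\kappa_1N.\tag{14}$$

**Proof.** We allow each pattern to have its own thresholds. Remove one pattern $\xi$ and condition on the others. Let $Z'\le2^N$ be the resulting partition function, and let $f(\xi)\in[-N,0]$ be the change in $F$ when $\xi$ is put back.

If $Z'\le e^{\chi N}$, then $f=0$. Otherwise the corresponding measure $G$ on states satisfies the hypothesis of Lemma 4.3, because each center has weight at most one, and
$$f(\xi)=\max\{\log Y_{\kappa,\theta}(\xi),\ \chi N-\log Z'\}.$$
In both cases $\mathbb E_\xi f^2\le C$. The Efron–Stein inequality gives (12).

For (13) we may assume $w\le\theta_0$, since $0\le F\le N$. Raise the thresholds from $-w$ to $0$, one pattern at a time. Let $f_-$ and $f_+$ correspond to the lower and the higher threshold for the current pattern $\xi$. Apply Lemma 3.1 to the other $M-1$ patterns; its failure contributes at most $CNe^{-cN}$.

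On the event of that lemma, put $t=w/b$. If $\xi$ accepts a state in the support of $G$ at the lower threshold, then $\xi+th$ accepts it at the higher one. Thus $f_-(\xi)\le f_+(\xi+th)$, and
$$\mathbb E_\xi[f_--f_+]\le\mathbb E_\xi\big[f_+(\xi)\,(e^{t\langle\xi,h\rangle-t^2/2}-1)\big]\le C\sqrt{e^{t^2}-1}\le Cw.$$
Summing over the patterns gives (13). By (10) we may assume $\kappa_1\le1$. The same argument, applied to the threshold of the center, gives
$$\mathbb E[F(0,-\infty)-F(\kappa_1,-\infty)]\le C\kappa_1N.$$

It remains to pass from $(\kappa_1,-\infty)$ to $(\kappa_1,0)$, again one pattern at a time. Let $Y_-\ge Y_+$ be the two accepted masses. A state counted only by $Y_-$ has $g(\sigma^a)-g(\tau)<-\kappa_1$ for some $a$. Hence
$$\mathbb E_\xi[Y_--Y_+]\le ye^{-\kappa_1^2/16\delta}=y^{1-C_1^2/16}=:\eta.$$
If $Y_+>\sqrt\eta$, then $f_--f_+\le(Y_--Y_+)/\sqrt\eta$. Otherwise we use $f_--f_+\le|f_+|$, the Cauchy–Schwarz inequality and Lemma 4.3. Together these give $\mathbb E_\xi[f_--f_+]\le C\eta^c$. For large $C_1$ this is at most $C/y\le C\kappa_1$, and (14) follows. $\square$

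**Proof of Theorem 4.2.**

*Part (a).* We have $\kappa_1N\gg\sqrt N$. By (12) and (14), w.h.p. $F(\kappa_1,0)\ge\log|S|-C_2\kappa_1N$. For small $\varepsilon$ the right side exceeds $\chi N$. Thus w.h.p.
$$\tilde Z(-\infty,0)\ge\tilde Z(\kappa_1,0)\ge|S|e^{-C_2\kappa_1N}>e^{\chi N}.\tag{15}$$
Put $D=4C_2\kappa_1N/y$. Since $\sum_\tau\nu_\tau(S)=|S|$, (11) and (15) give
$$Q\big(\nu_\tau(S)<e^{-D}\big)\le\frac{|S|e^{-(y-1)D}}Z\le2e^{-C_2\kappa_1N}.$$
So w.h.p.
$$\nu_\tau(S)\ge e^{-D},\qquad\text{where}\quad\frac D{\delta N}=C\sqrt{\frac{\log y}{\delta y^2}}\le\frac1{1000}\tag{16}$$
by (10). From now on we consider only such centers. They satisfy $\pi_\tau\le e^D\nu_\tau$.

For $0<\lambda\le1$, call $(\tau,\{\sigma^a\})$ *$\lambda$-regular* if, for all $a\ne b$,
$$|d_H(\sigma^a,\tau)-\delta N|\le\lambda\delta N,\qquad|d_H(\sigma^a,\sigma^b)-2\delta(1-\delta)N|\le\lambda\delta N.$$
For independent samples from $\nu_\tau$ these distances are binomial. Each condition involves at most two replicas, so Chernoff's bound gives
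$$Q(\text{not $\lambda$-regular}\mid\tau)\le2y^2\exp(2D-\lambda^2\delta N/6).\tag{17}$$
For $\lambda=\frac14$ this tends to zero, which proves the claims about distances.

In particular, the solutions at distance between $\frac34\delta N$ and $\frac54\delta N$ from $\tau$ have $\nu_\tau$-mass at least $\frac12e^{-D}$. Each has mass at most $\delta^{3\delta N/4}$, so there are at least $\delta^{-\delta N/2}$ of them.

*Near-solutions.* Parts (b) and (c) rest on the fact that slightly relaxing the constraints adds little mass. Let $\omega=(\log N)^{1/8}$ and fix $w\ge N^{-1/2}$. By (13), Markov's inequality, (11) and (15), w.h.p. $\tilde Z(-\infty,-w)\le2e^{\omega wN}Z$. Equivalently,
$$\sum_\tau Q(\tau)\Big(\frac{\tilde\nu_\tau(S_{-w})}{\nu_\tau(S)}\Big)^y\le2e^{\omega wN}.$$
Using Markov's inequality once more, we obtain that w.h.p.
$$\nu_\tau\big(S_{-w}\cap B(\tau)\big)\le e^{2\omega wN/y}\,\nu_\tau(S).\tag{18}$$

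*Part (c).* Take $w=6\sqrt{\log N/N}$. W.h.p. all $|\xi_i^\mu|\le3\sqrt{\log N}$, and then every neighbor of a solution lies in $S_{-w}$. Put $S'=S\cap B(\tau)$. By (17), $\pi_\tau(S')=1-o(1)$. The exponent in (18) is $O((\log N)^{-1/8})$. Hence the shell $H=(S_{-w}\setminus S)\cap B(\tau)$ satisfies $\nu_\tau(H)=o(\nu_\tau(S'))$.

Consider the chain that picks a uniform coordinate and resamples it according to $\nu_\tau$. It is reversible for $\nu_\tau$, and from any point of $B(\tau)$ it moves with probability at most $3\delta$. Let the *restricted* chain reject the moves that leave $S'$. It is stationary under $\nu_\tau(\,\cdot\mid S')$, which is within $o(1)$ of the law of $\sigma^1$ in total variation. By reversibility and (16), in stationarity a given step is rejected with probability at most
$$\frac{3\delta\,\nu_\tau(H)+\nu_\tau(B(\tau)^c)}{\nu_\tau(S')}\le o(\delta)+2e^{D-\delta N/3}=o(\delta).$$

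Run both chains for $N$ steps from $\sigma^1$, with the same coordinates and the same proposed values. They can differ only at coordinates where a rejection occurred, so w.h.p. at $o(\delta N)$ coordinates. W.h.p. $\sigma^1$ differs from $\tau$ in at least $\frac34\delta N$ coordinates. Each of these agrees with $\tau$ at the end of the unrestricted chain with probability at least $(1-e^{-1})(1-\delta)>0.6$. These events are pairwise negatively correlated, so w.h.p. at least half of them occur. The restricted chain therefore ends at distance at least $\frac38\delta N-o(\delta N)$ from $\sigma^1$. This proves (c).

*Part (b).* If $y\ge\sqrt N(\log N)^{3/4}$, then $R(\sigma^1)=1$ by (c). Otherwise $X=N(\log N)^2/y^2\to\infty$. Put $k=\lfloor X/12\rfloor$. If $k>\delta N/4$, then (a) gives $R(\sigma^1)\le3\delta N\le X$. So assume $k\le\delta N/4$, and take $w=C_3\sqrt{k\log N/N}$ with $C_3$ large.

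We claim that w.h.p., for every $\sigma\in S$, at least half of the points at distance $k$ from $\sigma$ lie in $S_{-w}$. By a fourth moment bound, w.h.p. $\frac1N\sum_i\exp((\xi^\mu_i)^2/10)\le2$ for all $\mu$. Then, for uniform $i$, the variable $\xi_i^\mu\sigma_i$ is subgaussian with an absolute constant. Exponential moments of a sum sampled without replacement are at most those with replacement [16]. So if $\sigma'$ is obtained from $\sigma$ by flipping a uniform set of $k$ coordinates,
$$g_\mu(\sigma')\ge(1-2k/N)g_\mu(\sigma)-w\ge-w,$$
except with probability $N^{-2}$. A union bound over $\mu$ proves the claim.

Let $I$ be the set of solutions within distance $\frac54\delta N$ of $\tau$ that have $R>2k$. The spheres of radius $k$ around them are disjoint and lie in $B(\tau)$. Flipping $k$ coordinates multiplies $\nu_\tau$ by at least $\delta^k$. Therefore
$$\nu_\tau\big(S_{-w}\cap B(\tau)\big)\ge\frac12\binom Nk\delta^k\nu_\tau(I)\ge\frac12\,4^k\,\nu_\tau(I).$$
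On the other hand, $\omega wN/y=C_3\omega\sqrt{kX/\log N}=o(k)$. So (18) gives $\pi_\tau(I)\to0$. Together with (17), this shows that w.h.p. $R(\sigma^1)\le2k\le X$.

*Part (d).* Take $\lambda=(\log N)^{-6/5}$. Now $D/\delta N\le C(\log N)^{-5/2}=o(\lambda^2)$ and $\lambda^2\delta N\gg\log N$. By (17), the sample is w.h.p. $\lambda$-regular.

For a $\lambda$-regular state write $\sigma^a=r_a\tau+\sqrt Nz_a$ with $z_a\perp\tau$. Then $r_a=1-2\delta+O(\lambda\delta)$ lies in $[0,1]$, and
$$|z_a|^2=4\delta(1-\delta)+O(\lambda\delta)\ge\delta,\qquad\langle z_a,z_b\rangle=O(\lambda\delta)\quad(a\ne b).$$
For an independent pattern $\xi$, the standard Gaussians $U_a=\langle\xi,z_a\rangle/|z_a|$ thus have correlations at most $\rho=C\lambda$. If $g(\tau)<\sqrt\delta$ and all $g(\sigma^a)\ge0$, then all $U_a\ge-1$.

By Slepian's inequality [10], the probability of this last event can only increase if all correlations are raised to $\rho$. Splitting according to whether the common Gaussian component exceeds $1$, we bound it by
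$$\eta=e^{-1/(2\rho)}+\Phi(3)^y,$$
where $\Phi$ is the Gaussian distribution function. As $y\ge(\log N)^3$, this is smaller than any power of $1/N$.

Now condition $Q$ on all replicas lying in $B(\tau)$. This can only increase the probability of a set of regular states, and it gives the measure with partition function $\tilde Z(-\infty,0)$. Fix $\mu$ and remove pattern $\mu$, as in Proposition 4.4. On the event (15) we have $Z'>e^{\chi N}$, so Lemma 4.3 applies. Putting the pattern back restricts $G$ to the accepted states and divides it by $Y_{-\infty,0}$. Therefore, for a large constant $L$,
$$\mathbb P\big(\text{(15) holds, the sample is $\lambda$-regular, }g_\mu(\tau)<\sqrt\delta\big)\le N^L\eta+CN^{-cL}=o(1/N).$$
A union bound over $\mu$ completes the proof. $\square$

**Remarks 4.5.** Let $\alpha<\alpha_c$ and let $\gamma$ satisfy (9). For $y=N^{u}$ with $0<u<\frac12$, Theorems 3.3 and 4.2(b) give, w.h.p.,
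$$R(\sigma^1)=N^{1-2u+o(1)}.$$
The same law holds for a large fixed $y$. With $\gamma$ at the upper end of (9), Theorems 3.3 and 4.2(a) give
$$\frac{c}{y^2(\log y)^2}\le\frac{R(\sigma^1)}N\le\frac{C\log y}{y^2}.$$
For $\sqrt N\log N\le y\le N$ and $\gamma$ at the lower end of (9), the cluster in (c) has diameter at least $cN/\log N$.

Part (d) applies, for instance, to $y=\lceil(\log N)^4\rceil$ and $\delta=1/\log N$. One flip changes each $g_\mu$ by at most $6\sqrt{\log N/N}$. So every point within distance $c\sqrt N/\log N$ of the center is a solution. At the same time, no replica has another solution within distance $N/(\log N)^9$.

## 5 Conclusion

We have described the distribution to which Replicated Simulated Annealing converges on the binary perceptron. Lying in a dense region and not being isolated turn out to be different properties. A large constant number of replicas achieves the first, for a range of $\gamma$ that ends at $\log y-\frac12\log\log y+O(1)$. The second takes $N^{1/2+o(1)}$ replicas, and no attractive coupling does it with fewer. The center needs only polylogarithmically many, which suggests using it as the output of the algorithm.

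Our results concern the limiting distribution and say nothing about the time needed to approach it. Our upper and lower bounds on $R$ differ by logarithmic factors, and the upper bounds are proved only for Gaussian patterns and in the range (9). In particular, we do not know whether any number of replicas removes the isolation when $\gamma$ stays bounded.
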